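# The Shattering Margin of a Random Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the margin with which $m$ random examples are shattered by unit-norm linear separators. We introduce the *adapted edge*, an explicit function of $m$ and the covariance spectrum. For sub-Gaussian distributions with independent directions, it gives the order of both the smallest eigenvalue of the Gram matrix and $m$ times the squared margin. This holds for every spectrum and every large $m$ up to the dimension. The eigenvalue test for shattering underestimates the margin by a factor of at most $\sqrt{\pi/2}+o(1)$, and this constant is attained. When the number of directions with near-critical variance diverges, however slowly, the eigenvalue is asymptotic to the adapted edge and the margin is asymptotically that of Gaussian data.

## 1 Introduction

In this paper we ask with how large a margin a random sample is shattered. The *shattering margin* $\gamma(S)$ of a sample $S$ of $m$ points is the largest $\gamma$ such that each of the $2^m$ labelings is realized with margin $\gamma$ by a unit-norm linear separator. Any smaller margin can be attained whatever the labels are.

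This quantity underlies the sample complexity lower bound of Sabato, Srebro and Tishby [1, 2]. They certify shattering by an *eigenvalue test*: the Gram matrix $G$ of the sample satisfies $\lambda_{\min}(G)\le m\gamma(S)^2$. For sub-Gaussian distributions with independent directions, they show that the test certifies margin $\gamma$ for up to $\beta k_\gamma$ examples. Here $k_\gamma$ is their adapted dimension and $\beta$ is a small constant.

This leaves open how much the test loses, and how large the eigenvalue really is. On a fixed sample the test can lose a factor of nearly $m$, as $G=\mathrm{diag}(\epsilon,1,\dots,1)$ shows. Moreover, knowing the critical sample size up to a constant says little about the margin at a given size, since a constant factor in $m$ can change the margin exponentially.

We answer both questions. For covariance eigenvalues $\lambda_1,\dots,\lambda_d$, define the adapted edge
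$$\Lambda_m=\max_{t>0}\ t\Big(\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+t}-m+\frac12\Big).$$
We show that in probability, uniformly over the dimension and the spectrum,
$$\lambda_{\min}(G)\le m\gamma(S)^2\le\Big(\frac\pi2+o(1)\Big)\lambda_{\min}(G),\qquad \lambda_{\min}(G)=\Theta(\Lambda_m).$$
The finer behavior depends on a *width* $\nu\in[\frac14,m)$, defined in Section 3. Up to factors $1+o(1)$, it is as follows.

| Width | $\lambda_{\min}(G)$ | $m\gamma(S)^2$ |
|---|---|---|
| $\nu$ bounded | of order $\Lambda_m$ | $\frac\pi2\lambda_{\min}(G)$ |
| $1\ll\nu\ll m$ | $\Lambda_m$ | $\frac\pi2\Lambda_m$ |
| $\nu$ of order $m$ | $\Lambda_m$ | its Gaussian value, which lies in $[\Lambda_m,\frac\pi2\Lambda_m]$ |

We do not give rates of convergence, a general limit law in the first regime, or a closed form for the margin in the last.

### Related work

Mendelson and Schechtman [3] estimate shattering dimensions for random linear functionals. We are not aware of an earlier determination of the margin at a given sample size for general spectra.

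For i.i.d. coordinates, the smallest eigenvalue is well understood. Bai and Yin [4] find its limit for proportional $m$ and $d$. Rudelson and Vershynin [5] bound it from below for all $m\le d$, with tail estimates that we do not attempt. Tao and Vu [6] find its law for $m=d$.

For general covariance, $\Lambda_m$ is the classical formula for the left edge of the Marchenko–Pastur law, with $m-\frac12$ in place of $m$. Results that locate this edge [7, 8] have additive errors that scale with the largest variances, and these errors can far exceed the edge itself. Bartlett et al. [9] obtain the order of the eigenvalue when the tail of the spectrum has effective rank at least a large multiple of $m$. Multiplicative approximations of resolvents and residual projections appear in [10, 11], again under conditions on the spectrum. Our estimates are multiplicative, and the order of magnitude needs no condition on the spectrum.

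We borrow several tools:

- Conditional expectations of determinants are used in volume sampling [12].
- Lemma 5.2 adapts the Batson–Spielman–Srivastava barrier method, as randomized by Srivastava and Vershynin [13] and sharpened by Chafaï and Tikhomirov [14].
- The Gaussian test vector in Lemma 5.4 is the device behind Nesterov's $\pi/2$ theorem [15].
- Results in the spirit of Lemma 6.1 are known for normals of random hyperplanes [16] and for almost eigenvectors of random regular graphs [17].
- The proof of Theorem 6.3 uses the hybrid Lindeberg argument of Oymak and Tropp [18].

## 2 Problem setting and definitions

Let $S=(X_1,\dots,X_m)$ be a sample in $\mathbb R^d$, with Gram matrix $G_{jl}=\langle X_j,X_l\rangle$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 2.1.** The **shattering margin** $\gamma(S)$ is the largest $\gamma\ge0$ such that for every $y\in\{\pm1\}^m$ there is a $w$ with $\|w\|\le1$ and $y_j\langle w,X_j\rangle\ge\gamma$ for all $j$.

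The margin is zero if $G$ is singular. Otherwise
$$\gamma(S)^2=\Big(\max_{y\in\{\pm1\}^m}y'G^{-1}y\Big)^{-1}=\min_{\alpha\ne0}\frac{\alpha'G\alpha}{\|\alpha\|_1^2}.\tag{1}$$
The first equality is [1, Theorem 5.2]. The second holds since $y'G^{-1}y=\max_\alpha\langle y,\alpha\rangle^2/\alpha'G\alpha$.

### Sub-Gaussian distributions

Fix $\rho\ge1$. Call a random vector **standard** if its coordinates $\xi$ are independent, have mean zero and variance one, and satisfy $\mathbb Ee^{t\xi}\le e^{\rho^2t^2/2}$ for all $t$. They need not be identically distributed.

We work with the family $\mathcal D^{\rm sg}_\rho$ of [1]. After rotating and removing null directions, its members have the form $X=\Sigma^{1/2}Z$, with $Z$ standard and $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)\succ0$. For an i.i.d. sample $X_j=\Sigma^{1/2}Z_j$ we have
$$G=\sum_{i=1}^d\lambda_ia_ia_i',\qquad a_i=(Z_1[i],\dots,Z_m[i])'.$$
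The *features* $a_i$ are independent standard vectors.

For standard $a$ and symmetric $A,B$, the covariance of $a'Aa$ and $a'Ba$ is $2\operatorname{tr}AB+\sum_i(\mathbb Ea[i]^4-3)A_{ii}B_{ii}$. Hence there is $K=K(\rho)$ such that, for symmetric $M$ and $A,B\succeq0$,
$$\operatorname{Var}(a'Ma)\le K\|M\|_F^2,\qquad \mathbb E[(a'Aa)(a'Ba)]\le\operatorname{tr}A\,(\operatorname{tr}B+K\|B\|).\tag{2}$$
We also use the Hanson–Wright inequality [19]:
$$\mathbb P[|a'Ma-\operatorname{tr}M|>x]\le2\exp\big(-c\min(x^2/\|M\|_F^2,\ x/\|M\|)\big).\tag{3}$$
Constants $c,C$ depend only on $\rho$ unless stated otherwise.

All asymptotic statements concern an **arbitrary sequence** of distributions in $\mathcal D_\rho^{\rm sg}$ and sample sizes $m\le d$ with $m\to\infty$. They are therefore uniform over the family, and in proving them we may pass to subsequences. "With high probability" (w.h.p.) means with probability tending to one. We write $W=\Theta_P(1)$ if both $W$ and $1/W$ are bounded in probability.

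## 3 The adapted edge

Let $f(t)=\sum_i\lambda_i/(\lambda_i+t)$ and $\phi(t)=t\,(f(t)-m+\frac12)$. The function $\phi$ is concave.

**Definition 3.1.** The **adapted edge** is $\Lambda_m=\max_{t>0}\phi(t)$. The **level** $\kappa$ is the solution of $f(\kappa)=m-\frac12$. The **width** is $\nu=\sum_ip_i(1-p_i)$, where $p_i=\lambda_i/(\lambda_i+\kappa)$.

The width is a soft count of the directions whose variance is comparable to $\kappa$. The slope of $\phi$ at $\kappa$ is $-\nu$, and direct calculation gives
$$f(x\kappa)-f(\kappa)=(1-x)\sum_i\frac{p_i(1-p_i)}{p_i+x(1-p_i)}.\tag{4}$$

**Lemma 3.2.** $\frac14\le\nu<m$ and $\frac14\kappa\nu\le\Lambda_m\le\kappa\nu$.

*Proof.* A sum of independent Bernoulli($p_i$) variables is an integer with mean $m-\frac12$ and variance $\nu$, so $\nu\ge\frac14$. Also $\nu\le\sum p_i<m$. Next, $\phi(x\kappa)$ is $x\kappa$ times the expression in (4). It is positive only for $x<1$, where the denominators lie in $[x,1]$. This gives the upper bound on $\Lambda_m$, and $x=\frac12$ gives the lower bound. ∎

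For $\Sigma=I$ we have $\Lambda_m=(\sqrt d-\sqrt{m-1/2})^2$. In this case $\nu\to\infty$ exactly when $d-m\to\infty$, and $\nu=o(m)$ exactly when $m/d\to1$. The spectra $2^{-i}$, $e^{-\sqrt i}$ and $i^{-2}$, with $d\ge2m$, have widths of order $1$, $\sqrt m$ and $m$ respectively.

## 4 Distances to the span using symmetric polynomials

The entry $(G^{-1})_{jj}$ is the inverse squared distance from $X_j$ to the span of the other examples. We first estimate these entries for an arbitrary spectrum.

**Theorem 4.1.**

(a) $G$ is invertible w.h.p., and $\kappa\operatorname{tr}G^{-1}=\Theta_P(1)$.

(b) If $\nu\to\infty$, then $\frac1m\sum_j|m\kappa(G^{-1})_{jj}-1|\to0$ in probability.

Each entry is a ratio of two determinants. We reveal the examples one at a time and follow the conditional expectations of both. Their fluctuations almost cancel, however ill-conditioned $\Sigma$ is.

Let $\Gamma\succeq0$ have eigenvalues $\mu_i$ and rank at least $k\geq1$, and let $e_k(\Gamma)$ be the $k$th elementary symmetric polynomial of the $\mu_i$. Draw a $k$-set $T$ with probability proportional to $\prod_{i\in T}\mu_i$. Let $\Pi_k(\Gamma)$ be the matrix with the eigenvectors of $\Gamma$ and eigenvalues $\mathbb P[i\in T]$. It lies between $0$ and $I$, has trace $k$, and has the same kernel as $\Gamma$.

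Put $\Gamma/a=\Gamma-\Gamma aa'\Gamma/(a'\Gamma a)$, with $\Gamma/a=\Gamma$ if $\Gamma a=0$. Let $\Gamma_0=\Sigma$ and $\Gamma_{n+1}=\Gamma_n/Z_{n+1}$. Then $a'\Gamma_na$ is the squared distance from $\Sigma^{1/2}a$ to the span of $X_1,\dots,X_n$. The next three lemmas are proved in the appendix.

**Lemma 4.2.**

(a) $(a'\Gamma a)\,e_{k-1}(\Gamma/a)=e_k(\Gamma)\,a'\Pi_k(\Gamma)a$.

(b) $\|\Pi_k(\Gamma)\|\,(\operatorname{tr}\Gamma-k\|\Gamma\|)\le k\|\Gamma\|$.

If the rank exceeds $k$, and $\Gamma a$ and $\Gamma x$ are nonzero, then also:

(c) $\Pi_k(\Gamma)\preceq\Gamma(\Gamma+\theta I)^{-1}\preceq\Pi_{k+1}(\Gamma)$, where $\theta=e_{k+1}(\Gamma)/e_k(\Gamma)$.

(d) $\Pi_k(\Gamma/a)\preceq\Pi_{k+1}(\Gamma)$, and $(a'\Pi_{k+1}(\Gamma)a)\,(x'\Pi_k(\Gamma/a)x)$ is symmetric in $a$ and $x$.

**Lemma 4.3.** Let $\tau=m\,e_m(\Sigma)/e_{m-1}(\Sigma)$, with $m\ge2$. Then $\tau/(m\kappa)$ lies in $[\frac14,4]$ and is within $2/\nu$ of $1$.

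**Lemma 4.4.** Fix $k\ge1$ and $\epsilon\in(0,\frac12)$. As $n\to\infty$ with $n+k\le d$,
$$\mathbb P\big[X_1,\dots,X_n\text{ are linearly independent and }Z_{n+1}'\Pi_k(\Gamma_n)Z_{n+1}<\epsilon\big]\le C\epsilon^{1/4}+o(1).$$

*Proof of Theorem 4.1.* Let $\mathbb E_n$ denote expectation given the first $n$ examples, and let $G_n$ be their Gram matrix. With $k=m-n$, put
$$\Delta_n=\det(G_n)\,k!\,e_k(\Gamma_n),\qquad Q_k=Z_{n+1}'\Pi_k(\Gamma_n)Z_{n+1}.$$
Lemma 4.2(a) gives $\Delta_{n+1}=\Delta_nQ_k/k$. Since $\mathbb E_nQ_k=k$, we have $\Delta_n=\mathbb E_n\det G$.

Let $\Delta_n^j$ be the conditional expectation of the determinant with example $j$ deleted. While $\Delta_n>0$, put $Y_n^j=\Delta_n^j/\Delta_n$. Then $Y_0^j=1/\tau$ and $Y_m^j=(G^{-1})_{jj}$.

**One step.** Write $Y_{n+1}^j=Y_n^j(1+V/Q_k)$. There are three cases.

- If $j\le n$, let $\Gamma$ be the analogue of $\Gamma_n$ without example $j$, so that $\Gamma_n=\Gamma/Z_j$. Then $V=Z_{n+1}'MZ_{n+1}$, where
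$$M=\big(\Pi_{k+1}(\Gamma)-\Pi_k(\Gamma_n)\big)-\big(\Pi_{k+1}(\Gamma)-\Pi_k(\Gamma)\big).$$
- If $j>n+1$, then $V$ has the same form, with
$$M=\frac{\Pi_{k-1}(\Gamma_n)}{k-1}-\big(\Pi_k(\Gamma_n)-\Pi_{k-1}(\Gamma_n)\big).$$
- If $j=n+1$, then $V=k-Q_k$.

By Lemma 4.2(c,d), in the first two cases $M$ is a difference of two positive semidefinite matrices of trace one. Thus $\mathbb E_nV=0$ always. By (2), $\mathbb E_nV^2\le2K$, except at the single step $j=n+1$, where $\mathbb E_nV^2\le Kk$.

**All but the last $s$ steps.** Let $\chi=\mathbf 1[Q_k\ge k/2]$ and $\xi=\chi(1+V/Q_k)\ge0$. By (3), $\mathbb E_n(1-\chi)\le2e^{-ck}$. Also $|\chi/Q_k-1/k|\le2|Q_k-k|/k^2$. Hence
$$|\mathbb E_n\xi-1|\le C(\mathbb E_nV^2)^{1/2}k^{-3/2}+2e^{-ck},\qquad \mathbb E_n(\xi-1)^2\le4k^{-2}\,\mathbb E_nV^2+2e^{-ck}.$$
So $\mathbb E_n\xi$ and $\mathbb E_n\xi^2$ are $1+O(k^{-3/2})$, or $1+O(1/k)$ at the exceptional step.

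Let $\mathcal E_s$ be the event that $Q_k\ge k/2$ for all $k>s$. Multiplying over these steps gives, for every $j$,
$$\mathbb E\big(\tau Y_{m-s}^j\mathbf 1_{\mathcal E_s}-1\big)^2\le Cs^{-1/2},\qquad\mathbb P[\mathcal E_s]\ge1-Ce^{-cs}.\tag{5}$$

**The last $s$ steps.** For $k\ge2$ let $\tilde Q_k=Z_{n+1}'\Pi_{k-1}(\Gamma_n)Z_{n+1}$. Let $\mathcal E$ be the event that $\mathcal E_s$ holds and all $Q_k,\tilde Q_k$ with $k\le s$ are at least $\epsilon$. Applying Lemma 4.4 at the first violation gives
$$\mathbb P[\mathcal E]\ge1-Ce^{-cs}-Cs\epsilon^{1/4}-o(1),$$
which we can make arbitrarily close to one. In particular, $G$ is invertible w.h.p.

Each of the last $s$ factors, restricted to $Q_k\ge\epsilon$, has bounded conditional second moment. Thus $\mathbb E[(\tau Y_m^j)^2\mathbf 1_{\mathcal E}]\le C(s,\epsilon)$. Since $\mathcal E$ does not depend on $j$,
$$\frac1m\sum_j\big(\tau(G^{-1})_{jj}\big)^2=O_P(1).\tag{6}$$

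For $j=m$, the last factors are $k\tilde Q_k/((k-1)Q_k)$ for $k=s,\dots,2$, followed by $1/Q_1$. Each is $\Theta_P(1)$. Using (5) and $Y_{m-1}^m=1/\operatorname{tr}\Gamma_{m-1}$, we get
$$\operatorname{tr}\Gamma_{m-1}=\Theta_P(\tau),\qquad\tau(G^{-1})_{mm}=\Theta_P(1).\tag{7}$$
By exchangeability and Markov's inequality, the median diagonal entry of $\tau G^{-1}$ is bounded away from zero in probability. Together with (6) and Lemma 4.3, this proves (a).

**Part (b).** Let $b=\lfloor\nu/4\rfloor$. By (4), $f(2\kappa)\le f(\kappa)-2b$, so the level for $m-2b+1$ examples is at most $2\kappa$. Applying (7) at that sample size gives $T:=\operatorname{tr}\Gamma_{m-2b}=O_P(\tau)$.

For $n\ge m-2b$, the Cauchy–Schwarz inequality and (2) give
$$\mathbb E_n[\operatorname{tr}\Gamma_n-\operatorname{tr}\Gamma_{n+1}]=\mathbb E_n\frac{Z_{n+1}'\Gamma_n^2Z_{n+1}}{Z_{n+1}'\Gamma_nZ_{n+1}}\ge\frac{\operatorname{tr}\Gamma_n^2}{(1+K)\operatorname{tr}\Gamma_n}\ge\frac{\|\Gamma_n\|^2}{(1+K)T}.$$
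The matrices $\Gamma_n$ decrease, so summing over $b$ steps yields $\mathbb E_{m-2b}\|\Gamma_{m-b}\|^2\le(1+K)T^2/b$. With (7), this shows that $\|\Gamma_{m-k}\|/\operatorname{tr}\Gamma_{m-k}\to0$ in probability for each fixed $k\ge1$.

By Lemma 4.2(b) and (2), $Q_k\to k$ and $\tilde Q_k\to k-1$ in probability. The last $s$ factors for $j=m$ therefore tend to one. Letting $s\to\infty$ in (5) gives $\tau(G^{-1})_{mm}\to1$. Exchangeability, (6) and Lemma 4.3 now give (b). ∎

Since the theorem is uniform in the spectrum, it also covers regularized Gram matrices. For $z>0$, let $\kappa_z$ solve $\phi(\kappa_z)=-z$, and let
$$\nu_z=\frac z{\kappa_z}+\sum_i\frac{\lambda_i\kappa_z}{(\lambda_i+\kappa_z)^2}.$$
This is minus the slope of $\phi$ at $\kappa_z$, so $\nu_z\ge\nu$ by concavity.

**Corollary 4.5.** For any sequence $z>0$, Theorem 4.1 holds with $G+zI,\kappa_z,\nu_z$ in place of $G,\kappa,\nu$. Here $d<m$ is allowed.

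*Proof.* Append $N$ independent Gaussian coordinates of variance $z/N$. As $N\to\infty$ with $m$ fixed, the Gram matrix, level and width tend to $G+zI$, $\kappa_z$ and $\nu_z$. Take $N$ large enough at each term of the sequence. ∎

## 5 The smallest eigenvalue for every spectrum

**Theorem 5.1.** $\lambda_{\min}(G)=\Theta_P(\Lambda_m)$. If $\nu\to\infty$, then $\lambda_{\min}(G)/\Lambda_m\to1$ in probability.

Some condition is needed for the second claim, since the eigenvalue does not concentrate when $\Sigma=I$ and $m=d$ [6]. The lower bound uses the following lemma, proved in the appendix.

**Lemma 5.2.** For each $\eta\in(0,1)$ there is $C_\eta$ such that the following holds in every dimension. Let $A\succ0$ satisfy $\operatorname{tr}A^{-1}\le1/t$, and let $a_i$ be independent standard vectors. For any weights $\lambda_i>0$, with probability at least $1-\eta$,
$$\lambda_{\min}\Big(A+\sum_i\lambda_ia_ia_i'\Big)\ge(1-\eta)\sum_i\frac{t\lambda_i}{t+\lambda_i}-C_\eta t.$$

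Applied to all the features, this lemma loses $\eta mt$, which may be much larger than $\Lambda_m$. We therefore handle most features by Corollary 4.5, and apply the lemma only to the rest.

**Lemma 5.3.** If $\nu\to\infty$, then $\lambda_{\min}(G)\ge(1-o_P(1))\Lambda_m$.

*Proof.* Let $t$ maximize $\phi$, so that $t\le\kappa\le4\Lambda_m/\nu$. Put $q_i=\lambda_i/(\lambda_i+t)$. Let $n$ be maximal with $\sum_{i\le n}q_i\le m-\frac12-\sqrt\nu$, and put $z=t(m-\frac12-\sum_{i\le n}q_i)$. Then
$$\sqrt\nu\le z/t\le\sqrt\nu+1,\qquad t\sum_{i>n}q_i=\Lambda_m+z.$$
For the first $n$ features alone, $\kappa_z=t$ and $\nu_z\ge\sqrt\nu$. By Corollary 4.5, the matrix $A=zI+\sum_{i\le n}\lambda_ia_ia_i'$ satisfies $\operatorname{tr}A^{-1}\le1/((1-\eta)t)$ w.h.p.

Apply Lemma 5.2 to the remaining features, conditionally on $A$. With probability at least $1-\eta-o(1)$,
$$\lambda_{\min}(G)+z\ge(1-\eta)^2(\Lambda_m+z)-C_\eta t.$$
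Both $z$ and $t$ are $o(\Lambda_m)$, and $\eta$ is arbitrary. ∎

For the upper bound we find eigenvectors near the edge whose combined mass is spread evenly over the examples. This also bounds the margin.

**Lemma 5.4.** If $\nu\to\infty$, then $\lambda_{\min}(G)\le(1+o_P(1))\Lambda_m$ and $m\gamma(S)^2\le(\frac\pi2+o_P(1))\Lambda_m$.

*Proof.* By (4) and Lemma 3.2, the functions $x\mapsto\phi(x\kappa)/\Lambda_m$ are analytic and locally uniformly bounded on $\operatorname{Re}x>0$. Pass to a subsequence along which they converge to an analytic function $\psi$.

On $(0,\infty)$, $\psi$ is concave and at most $1$. It vanishes at $1$, where its slope is at most $-1$. Hence for each $y\ge0$, the ratio $\kappa_{y\Lambda_m}/\kappa$ converges to the unique $x_y\ge1$ with $\psi(x_y)=-y$. Here $\kappa_0=\kappa$.

Let $B=\Lambda_mG^{-1}$. By Lemma 5.3, its spectrum lies in $[0,2]$ w.h.p. Define positive measures $\mu_j$ on this interval by
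$$\int h\,d\mu_j=m\kappa\,\big(G^{-1}h(B)\big)_{jj}.$$
For $h_y(\theta)=1/(1+y\theta)$, the right-hand side is $m\kappa((G+y\Lambda_mI)^{-1})_{jj}$. Theorem 4.1 and Corollary 4.5 give $\frac1m\sum_j|\int h_y\,d\mu_j-1/x_y|\to0$ in probability.

The functions $h_y$ include the constant $1$. They span a dense subspace of $C[0,2]$, since a signed measure annihilating them has all moments zero. So there is a deterministic probability measure $\mu$ with $\int h_y\,d\mu=1/x_y$ such that, for every continuous $h$,
$$\frac1m\sum_j\Big|\int h\,d\mu_j-\int h\,d\mu\Big|\to0\quad\text{in probability}.\tag{8}$$

Fix $\eta\in(0,1)$, and suppose that $\mu$ is supported on $[0,1-\eta]$. Then $1/\int h_y\,d\mu$ is positive and real-analytic for $y>-1/(1-\eta)$. The identity $\psi(1/\int h_y\,d\mu)=-y$ extends to this whole range, which contradicts $\psi\le1$. Hence there is a continuous $h\ge0$ that vanishes on $[0,1-\eta]$ and has $\int h\,d\mu=1$.

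Let $H=m\kappa G^{-1}h(B)\succeq0$. By (8), $\frac1m\sum_j|H_{jj}-1|\to0$, so $H\ne0$ w.h.p. The range of $H$ is spanned by eigenvectors of $G$ with eigenvalues at most $\Lambda_m/(1-\eta)$. This proves the first claim.

For the second, draw $\alpha\sim N(0,H)$ given the sample. Then
$$\mathbb E_\alpha\|\alpha\|_1=\sqrt{2/\pi}\sum_j\sqrt{H_{jj}}=\big(\sqrt{2/\pi}+o_P(1)\big)m,\qquad \mathbb E_\alpha\,\alpha'G\alpha\le(1+o_P(1))\frac{m\Lambda_m}{1-\eta}.$$
By (1), $\gamma(S)\,\mathbb E_\alpha\|\alpha\|_1\le(\mathbb E_\alpha\,\alpha'G\alpha)^{1/2}$, and the claim follows. ∎

*Proof of Theorem 5.1.* By passing to subsequences, it suffices to consider two cases.

**Case I: $\nu\to\infty$.** Combine Lemmas 5.3 and 5.4.

**Case II: $\nu$ is bounded.** Then $\Lambda_m$ is of order $\kappa$, and $\lambda_{\min}(G)\ge1/\operatorname{tr}G^{-1}=\Theta_P(\kappa)$.

For the upper bound, let $z=L\Lambda_m$ with $L\to\infty$ arbitrarily slowly. By (4), $z\le\kappa\nu(\kappa_z/\kappa)^2$, so $\kappa_z/\kappa\to\infty$. Theorem 4.1 and Corollary 4.5 give $\operatorname{tr}(G+zI)^{-1}=o_P(\operatorname{tr}G^{-1})$. But $\lambda_{\min}(G)\ge z$ would imply $\operatorname{tr}(G+zI)^{-1}\ge\frac12\operatorname{tr}G^{-1}$. Hence $\lambda_{\min}(G)<L\Lambda_m$ w.h.p., which means that $\lambda_{\min}(G)=O_P(\Lambda_m)$. ∎

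## 6 The shattering margin for independently sub-Gaussian distributions

By (1), the margin and the eigenvalue minimize the same quadratic form, under an $L_1$ and an $L_2$ normalization respectively. When the width is $o(m)$, both minimizers are almost null vectors of an almost square matrix. The next lemma, proved in the appendix, shows that all such vectors have the Gaussian ratio of norms.

**Lemma 6.1.** Let $A$ be an $n\times m$ matrix with independent standard rows, where $n\le m$ and $n/m\to1$. For every $\eta\in(0,1)$ there is $\epsilon>0$ such that, w.h.p., every unit vector $v$ with $\|Av\|\le\epsilon^2\sqrt m$ satisfies
$$\Big|\frac{\|v\|_1}{\sqrt m}-\sqrt{\frac2\pi}\Big|\le\eta.$$

**Theorem 6.2 (Loss of the eigenvalue test).**
$$1\le\frac{m\gamma(S)^2}{\lambda_{\min}(G)}\le\frac\pi2+o_P(1).$$
If $\nu=o(m)$, the ratio tends to $\pi/2$ in probability.

*Proof.* The left inequality follows from (1). If $\nu\to\infty$, the right one follows from Lemmas 5.3 and 5.4. It remains to treat $\nu=o(m)$, which includes bounded $\nu$.

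The $p_i$ below $\frac12$ sum to at most $2\nu$, so at least $m-2\nu-1$ features have $\lambda_i\ge\kappa$. Let $A$ have these features as rows, keeping at most $m$ of them. Then $G\succeq\kappa A'A$. By Lemma 6.1, any unit vector $v$ with $v'Gv=o_P(m\kappa)$ has $\|v\|_1^2=(\frac2\pi+o_P(1))m$.

The bottom eigenvector qualifies, because $\lambda_{\min}(G)=O_P(\kappa\nu)$. Using it in (1) gives $m\gamma(S)^2\le(\frac\pi2+o_P(1))\lambda_{\min}(G)$.

A unit minimizer $\alpha$ in (1) then has $\alpha'G\alpha\le m\gamma(S)^2=o_P(m\kappa)$, so it qualifies too. Hence
$$m\gamma(S)^2=\frac{m\,\alpha'G\alpha}{\|\alpha\|_1^2}\ge\Big(\frac\pi2-o_P(1)\Big)\lambda_{\min}(G).\qquad∎$$

The constant $1$ is also attained: if $\Sigma=I$ and $d/m\to\infty$, then $\|G/d-I\|\to0$. Between the two extremes, the margin is still determined by the spectrum. Let $\bar\gamma_m(\Sigma)$ be the median shattering margin of $m$ draws from $N(0,\Sigma)$.

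**Theorem 6.3 (Universality).** If $\nu\to\infty$, then $\gamma(S)/\bar\gamma_m(\Sigma)\to1$ in probability.

For $\nu=o(m)$ this follows from Theorems 5.1 and 6.2. The remaining case is proved in the appendix.

## 7 Summary and consequences

Theorems 5.1 and 6.2 give, throughout $\mathcal D^{\rm sg}_\rho$,
$$\gamma(S)=\Theta_P\big(\sqrt{\Lambda_m/m}\big),$$
with the sharper asymptotics tabulated in the introduction. We draw three consequences.

**The exact reach of the eigenvalue test.** Recall that $k_\gamma=\min\{k:\sum_{i>k}\lambda_i\le\gamma^2k\}$, with the eigenvalues in decreasing order. Define
$$k_\gamma^\circ=\max_{t>0}\frac1{t+\gamma^2}\sum_i\frac{t\lambda_i}{t+\lambda_i}.$$
Since $\sum_{i>k}\lambda_i=\max_{t\ge0}(\sum_i\min(\lambda_i,t)-kt)$, replacing each summand by $\min(\lambda_i,t)$ and rounding up gives exactly $k_\gamma$. Hence $\frac12(k_\gamma-1)\le k_\gamma^\circ\le k_\gamma$.

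**Corollary 7.1.** Fix $\eta\in(0,1)$ and let $k_\gamma\to\infty$. Then w.h.p.:

(a) If $m\le(1-\eta)k_\gamma^\circ$, then $\lambda_{\min}(G)\ge m\gamma^2$, and hence $\gamma(S)\ge\gamma$.

(b) If $m\ge(1+\eta)k_\gamma^\circ$, then $\lambda_{\min}(G)<m\gamma^2$.

(c) If $m\ge(1+\eta)k^\circ_{\gamma\sqrt{2/\pi}}$, then $\gamma(S)<\gamma$.

*Proof.* Let $m_1<m_2\le d$, with $m_1$ and $m_2-m_1$ both diverging. We claim that
$$\lambda_{\min}(G_{m_1})\ge(1-o_P(1))\Lambda_{m_2},\qquad\lambda_{\min}(G_{m_2})\le(1+o_P(1))\Lambda_{m_1}.$$
If either width diverges, this follows from Theorem 5.1 and monotonicity in the sample size. If both are bounded, (4) shows that the ratio of the levels tends to zero. Then $\Lambda_{m_2}=o(\Lambda_{m_1})$, and Theorem 5.1 again gives the claim.

By definition, $\Lambda_m\ge\gamma^2k_\gamma^\circ$ for $m\le k_\gamma^\circ$, and $\Lambda_m\le\gamma^2k_\gamma^\circ$ for $m\ge k_\gamma^\circ+1$. For (a), take $m_1=\lfloor(1-\eta)k_\gamma^\circ\rfloor$ and $m_2=\lfloor k_\gamma^\circ\rfloor$. For (b), take $m_1=\lceil k_\gamma^\circ\rceil+1$ and $m_2=m$; the case $m>d$ is trivial. This gives $\lambda_{\min}(G)\le(1+o_P(1))m\gamma^2/(1+\eta)$. The same bound at margin $\gamma\sqrt{2/\pi}$, with Theorem 6.2, gives (c). ∎

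The sample complexity lower bound $\underline m_\gamma$ of [1, Section 5] is half the smallest sample size at which the test usually fails. Therefore
$$\underline m_\gamma=\big(\tfrac12+o(1)\big)k_\gamma^\circ\ge\big(\tfrac14-o(1)\big)k_\gamma.$$
The constant $\frac14$ was obtained in [1] only for i.i.d. coordinates. It holds for every spectrum and every fixed $\rho$, and it is attained at $\Sigma=\gamma^2I$.

**Shattering $d$ points in $d$ dimensions.** For $m=d$ we have $\nu\le\sum(1-p_i)=\frac12$ and $\tau=d/\operatorname{tr}\Sigma^{-1}$. The margin is thus of order $(d\operatorname{tr}\Sigma^{-1})^{-1/2}$. For uniform points of $\{\pm1\}^d$, Tao and Vu [6] show that $\mathbb P[d\lambda_{\min}(G)>x^2]\to e^{-x-x^2/2}$ for $x\ge0$. Theorem 6.2 then gives the limit law of the margin:
$$\mathbb P\big[d\,\gamma(S)>x\sqrt{\pi/2}\big]\to e^{-x-x^2/2}.$$

**The margin as a ground-state energy.** For Gaussian data, $G^{-1}$ is orthogonally invariant. By (1), $\gamma(S)^{-2}$ is then the ground-state energy of an orthogonally invariant Ising model. A recent preprint [20] gives a variational formula for such energies, for couplings with a compact limiting spectral law and no outliers. Our proofs do not use it. Wherever it applies with $\nu\to\infty$, Theorem 6.3 transfers the value to all of $\mathcal D_\rho^{\rm sg}$.

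## References

[1] S. Sabato, N. Srebro and N. Tishby. Tight sample complexity of large-margin learning. *NIPS*, 2010. arXiv:1011.5053.

[2] S. Sabato, N. Srebro and N. Tishby. Distribution-dependent sample complexity of large margin learning. *JMLR*, 2013.

[3] S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Ann. Probab.*, 2004.

[4] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, 1993.

[5] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.

[6] T. Tao and V. Vu. Random matrices: the distribution of the smallest singular values. *Geom. Funct. Anal.*, 2010.

[7] Z. D. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[8] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 2024.

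[9] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[10] C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.

[11] M. Dereziński, F. Liang, Z. Liao and M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020.

[12] A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. *FOCS*, 2010.

[13] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.

[14] D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields*, 2018.

[15] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

[16] H. Nguyen and V. Vu. Normal vector of a random hyperplane. *IMRN*, 2018.

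[17] Á. Backhausz and B. Szegedy. On the almost eigenvectors of random regular graphs. *Ann. Probab.*, 2019.

[18] S. Oymak and J. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference*, 2018.

[19] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.

[20] OpenAI. All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint, github.com/openai/math, 2026.

## A Proofs

### A.1 Proof of Lemma 4.2

Work in an eigenbasis of $\Gamma$ and discard its kernel. By Newton's inequalities, the elementary symmetric polynomials of positive numbers form a log-concave sequence.

Let $A$ have linearly independent columns, and put $\Gamma/A=\Gamma-\Gamma A(A'\Gamma A)^{-1}A'\Gamma$. This is the result of dividing by the columns in turn. The two Schur complements of $\begin{pmatrix}I+y\Gamma&y\Gamma A\\A'\Gamma&A'\Gamma A\end{pmatrix}$ give
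$$\det(A'\Gamma A)\det(I+y\,\Gamma/A)=\det(I+y\Gamma)\det\big(A'\Gamma(I+y\Gamma)^{-1}A\big).\tag{9}$$

(a) Take $A=a$ and compare coefficients of $y^{k-1}$. If $a=0$, both sides of (a) vanish.

(b) We have $\mathbb P[i\in T]\le\|\Gamma\|e_{k-1}/e_k$ and $ke_k\ge e_{k-1}(\operatorname{tr}\Gamma-k\|\Gamma\|)$.

(c) Let $c_n$ be the symmetric polynomials with $\mu_i$ omitted. The $i$th eigenvalue of $\Pi_k$ is $\mu_i/(\mu_i+c_k/c_{k-1})$. By log-concavity,
$$\frac{c_{k+1}}{c_k}\le\theta=\frac{c_{k+1}+\mu_ic_k}{c_k+\mu_ic_{k-1}}\le\frac{c_k}{c_{k-1}}.$$

(d) Let $\pi_i$ and $\pi_{ij}$ be the single and joint inclusion probabilities of the random $(k+1)$-set. Apply (a) twice, and then (9) with $A=(a,x)$ and the Cauchy–Binet formula. This gives
$$(a'\Pi_{k+1}(\Gamma)a)\,(x'\Pi_k(\Gamma/a)x)=\sum_{i<j}\pi_{ij}(a[i]x[j]-a[j]x[i])^2.$$
Both sides vanish if $a$ and $x$ are parallel. This proves the symmetry.

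Now let $c_n$ omit both $\mu_i$ and $\mu_j$. The inequality $\pi_{ij}\le\pi_i\pi_j$ is equivalent to $c_{k-1}c_{k+1}\le c_k^2$, so it holds. By Lagrange's identity, the sum is then at most $(a'\Pi_{k+1}(\Gamma)a)(x'\Pi_{k+1}(\Gamma)x)$. Divide by the first factor. ∎

### A.2 Proof of Lemma 4.3

Let $N$ be a sum of independent Bernoulli($p_i$) variables. Its probabilities $\mathbb P[N=j]$ are proportional to $e_j(\Sigma)\kappa^{-j}$, so they are log-concave, and
$$x:=\frac{\tau}{m\kappa}=\frac{\mathbb P[N=m]}{\mathbb P[N=m-1]}.$$
If $x<\frac14$, then $\mathbb P[N=m-1+j]\le4^{-j}$ for $j\ge1$. This gives the contradiction $\frac12=\mathbb EN-(m-1)\le\sum_jj4^{-j}=\frac49$. The case $x>4$ is symmetric.

Taking traces in Lemma 4.2(c) gives $|f(x\kappa)-f(\kappa)|\le\frac12$. By (4), the left-hand side is at least $\nu|1-x|/4$. ∎

### A.3 Proof of Lemma 4.4

We first show that $\Pi_k(\Gamma_n)$ has a small diagonal. Let $\Gamma$ have rank at least $r\ge2$, let $\Gamma x\ne0$, and let $a$ be standard. Put
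$$Q=a'\Pi_r(\Gamma)a,\qquad W=a'\big(\Pi_r(\Gamma)-\Pi_{r-1}(\Gamma/x)\big)a.$$
By Lemma 4.2(d), $W$ is a positive semidefinite form of trace one, and $W\le Q$. On $\{Q>0\}$,
$$x'\Pi_{r-1}(\Gamma/a)x=(1-W/Q)\,x'\Pi_r(\Gamma)x.$$
We have $(1-W/Q)^2\le1-2W/(Q+W)$. With $0/0=0$ and $K_1=2K+1$, Cauchy–Schwarz and (2) give
$$\mathbb E\frac W{Q+W}\ge\frac1{\mathbb E[W(Q+W)]}\ge\frac1{r+K_1}.$$
Hence
$$\mathbb E\big[(x'\Pi_{r-1}(\Gamma/a)x)^2\,\mathbf 1[Q>0]\big]\le\Big(1-\frac1{r+K_1}\Big)^2(x'\Pi_r(\Gamma)x)^2.$$
This is trivially true also when $\Gamma x=0$.

Let $I_n$ indicate linear independence of the first $n$ examples. Iterate from $r=n+k$ down to $r=k+1$, and sum over coordinate vectors $x$:
$$\mathbb E\Big[I_n\sum_i\Pi_k(\Gamma_n)_{ii}^2\Big]\le\Big(\frac{k+K_1}{n+k+K_1}\Big)^2(n+k)\to0.$$
At a cost of $o(1)$, we may therefore condition on a matrix $\Pi=\Pi_k(\Gamma_n)$ with all $\Pi_{ii}\le\epsilon$.

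If $\|\Pi\|\le\sqrt\epsilon$, Chebyshev's inequality gives $\mathbb P[Z_{n+1}'\Pi Z_{n+1}<k/2]\le4K\sqrt\epsilon$. Otherwise, a top unit eigenvector $w$ has $\|w\|_\infty\le\epsilon^{1/4}$, and the event $Z_{n+1}'\Pi Z_{n+1}<\epsilon$ forces $|\langle w,Z_{n+1}\rangle|<\epsilon^{1/4}$. By the Berry–Esseen theorem, this has probability at most $C\epsilon^{1/4}$. ∎

### A.4 Proof of Lemma 5.2

Scale so that $t=1$, and let $L$ be a large constant depending on $\eta$ and $K$. We add the terms to $A$ one at a time. We maintain a barrier $u<\lambda_{\min}(A)$, initially $0$, such that the potential $\operatorname{tr}(A-uI)^{-1}$ never increases. The potential is thus always at most one.

Before each addition, decrease $u$ in unit steps until $\lambda_{\min}(A)-u\ge L$. Each such step lowers the potential by at least $1/(L(L+1))$. There are therefore at most $L(L+1)$ of them in the whole process.

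To add $\lambda aa'$, put $R=(A-uI)^{-1}$, $h=\lambda/(1+\lambda)$ and $W=a'R^2a/\operatorname{tr}R^2$. Raise $u$ by
$$\delta=(1-\eta)^3\,hW\cdot\mathbf 1[a'Ra\le1+\eta,\ W\le\eta L].$$
Since $\delta\le\eta L$, the matrix $R_\delta=(A-(u+\delta)I)^{-1}$ lies between $R$ and $R/(1-\eta)$, and it commutes with $R$. If $\delta>0$, the Sherman–Morrison formula shows that the potential changes by
$$\delta\operatorname{tr}(RR_\delta)-\frac{\lambda a'R_\delta^2a}{1+\lambda a'R_\delta a}\le\Big(\frac\delta{1-\eta}-\frac{1-\eta}{1+\eta}\,hW\Big)\operatorname{tr}R^2\le0.$$
If $\delta=0$, it does not increase either.

Condition on the past. By (2), $\mathbb EW=1$, $\mathbb EW^2\le1+K$ and $\operatorname{Var}(a'Ra)\le K/L$. The indicator vanishes with probability at most $K/(L\eta^2)+1/(\eta L)$. For large $L$, Cauchy–Schwarz therefore gives $\mathbb E\delta\ge(1-\eta)^4h$. Also $\mathbb E\delta^2\le(1+K)h$.

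Let $H=\sum_i\lambda_i/(1+\lambda_i)$. By Chebyshev's inequality for martingales, with probability at least $1-\eta$ the final barrier is at least
$$(1-\eta)^4H-\sqrt{(1+K)H/\eta}-L(L+1)\ge(1-5\eta)H-C_\eta.$$
Replace $\eta$ by $\eta/5$. ∎

### A.5 Proof of Lemma 6.1

Let $g(v)=\|v\|_1/\sqrt m-\sqrt{2/\pi}\,\|v\|$, which is $2$-Lipschitz. Let $\varphi$ be the $N(0,\epsilon^2)$ density, where $\epsilon\le\eta^2/32$ is fixed. Define
$$\mathcal B=\{v:\|v\|\le2,\ |g(v)|\ge\eta/2\},\qquad\mathcal I=\int_{\mathcal B}\prod_{i=1}^n\varphi((Av)_i)\,dv.$$
We show that $\mathcal I$ is small in expectation, and that a single violating vector makes it large.

**Upper bound.** Split $v=u+w$, where $u$ consists of the $b=\lceil\sqrt m\rceil$ coordinates of largest magnitude. Then $\|w\|_\infty\le2/\sqrt b$.

For a row $a$, the variables $\langle a,u\rangle$ and $\langle a,w\rangle$ are independent. Lindeberg's replacement in the second gives, uniformly for $\|v\|\le2$,
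$$\mathbb E\varphi(\langle a,v\rangle)\le\frac{\mathbb Ee^{-\langle a,u\rangle^2/10}+o(1)}{\sqrt{2\pi(\epsilon^2+\|w\|^2)}}.\tag{10}$$

First bound the numerator by $1+o(1)$, and integrate the $n$th power of (10). The choice of support and the integral over $u$ contribute at most $e^{o(m)}$. Use polar coordinates for $w\in\mathbb R^{m-b}$. The unit sphere has area $(2\pi e/m)^{m/2}e^{o(m)}$, and since $m-b-n=o(m)$,
$$\int_0^2r^{m-b-1}(\epsilon^2+r^2)^{-n/2}\,dr\le e^{o(m)}.$$
The total is at most $(e/m)^{m/2}e^{o(m)}$.

On $\mathcal B$ we gain a factor $e^{-c_\eta m}$, with $c_\eta>0$ independent of $\epsilon$:

- If $\|u\|\ge\eta/8$, the Paley–Zygmund inequality bounds the numerator in (10) away from one.
- Otherwise $|g(w)|\ge\eta/4$, so $|g(w/\|w\|)|\ge\eta/8$. By concentration on the sphere, such directions form an exponentially small fraction.

By Markov's inequality, w.h.p.
$$\mathcal I\le(e/m)^{m/2}e^{-c_\eta m+o(m)}.\tag{11}$$

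**Lower bound.** Let $M=A'A+\epsilon mI$. A $k\times k$ minor of $A$ has expected square $k!$, so Cauchy–Binet gives
$$\mathbb E\det M\le\sum_j\binom mj\frac{m!}{j!}(\epsilon m)^j\le m!\,e^{2\sqrt\epsilon\,m}.$$
Hence $\det M\le(m/e)^me^{2\sqrt\epsilon m+o(m)}$ w.h.p.

Suppose a unit vector $v$ has $\|Av\|\le\epsilon^2\sqrt m$ and $|g(v)|>\eta$. Then $v+h\in\mathcal B$ whenever $\|h\|\le\eta/4$. Pairing $h$ with $-h$ gives
$$\mathcal I\ge e^{-\epsilon^2m/2}(2\pi\epsilon^2)^{-n/2}\int_{\|h\|\le\eta/4}e^{-h'Mh/(2\epsilon^2)}\,dh.$$
The Gaussian with covariance $\epsilon^2M^{-1}$ has mean squared norm at most $\epsilon$, so this ball carries at least half its mass. Therefore
$$\mathcal I\ge\tfrac12e^{-\epsilon^2m/2}(2\pi\epsilon^2)^{(m-n)/2}(\det M)^{-1/2}\ge(e/m)^{m/2}e^{-2\sqrt\epsilon m-o(m)}.$$
This contradicts (11) once $2\sqrt\epsilon<c_\eta$. ∎

### A.6 Proof of Theorem 6.3

We may assume that $\nu\ge c_0m$ for a constant $c_0>0$, and scale so that $\kappa=1$. Constants may now depend on $c_0$ and on previously fixed parameters.

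Put $F(M)=\min\{\alpha'M\alpha:\|\alpha\|_1=\sqrt m\}$, so that $F(G)=m\gamma(S)^2$. By Theorems 5.1 and 6.2, w.h.p.
$$cm\le\lambda_{\min}(G)\le F(G)\le Cm.$$
It suffices to show that, for every $\delta>0$, w.h.p. $F(G)$ is within $\delta m$ of a deterministic number that is the same for Gaussian data.

**Step 1: Simplifying the spectrum.** Weights $0\le s_i\le\min(\lambda_i,x)$ sum to at most $(1+x)m$. Apply (3) to the standard vector $(\langle a_i,\alpha\rangle)_i$ for each $\alpha$ in a $\frac14$-net of the sphere. This gives, w.h.p.,
$$\Big\|\sum_is_i(a_ia_i'-I)\Big\|\le Cm\sqrt{x(1+x)}.\tag{12}$$

Since $\sum p_i^2\le(1-c_0)m$, there is a constant $L_0$ such that $U=\{i:\lambda_i>L_0\}$ has at most $(1-c_0/2)m$ elements. Apply Lemma 5.2 to the restrictions of $Z_1,\dots,Z_m$ to $U$, with unit weights, $t=c_0/4$ and $A=t|U|I$. It shows that w.h.p.
$$\Big\|\sum_{i\in U}w_ia_i\Big\|^2\ge cm\sum_{i\in U}w_i^2\quad\text{for all }w.$$

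For a unit vector $y$, we have
$$y'G^{-1}y=\min\Big\{\sum_iw_i^2/\lambda_i:\ \sum_iw_ia_i=y\Big\}\le C/m.$$
By (12), $\|\sum_{i\notin U}\lambda_ia_ia_i'\|\le Cm$, so the minimizer satisfies $\|\sum_{i\notin U}w_ia_i\|\le C$. It follows that $\sum_{i\in U}w_i^2\le C/m$. Capping all eigenvalues at $L\ge L_0$ therefore changes $G^{-1}$ by at most $C/(Lm)$ in norm. By (1), it changes $F$ by a factor $1+O(1/L)$.

Next, replace the terms with $\lambda_i<\epsilon$ by their expectation. By (12), this costs $C\sqrt\epsilon\,m$ in norm. Round the remaining eigenvalues down to multiples of $\epsilon^2$, which changes each by a factor $1+O(\epsilon)$.

With $L$ large and $\epsilon$ small, we have reduced the problem to
$$\hat G=zI+\sum_{i\le n}\hat\lambda_ia_ia_i',$$
where $n$ and $z$ are $O(m)$, and the $\hat\lambda_i$ lie in a fixed finite set. Moreover, $cmI\preceq\hat G\preceq CmI$ w.h.p.

**Step 2: Discretization.** The minimizer in $F(\hat G)$ has norm at most a constant $R$. Round the coordinates of each feasible vector of norm at most $R$ toward zero, to multiples of $\eta/\sqrt m$. Minimizing over the rounded vectors changes $F(\hat G)$ by $O(\eta m)$.

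Split each rounded vector as $\alpha=u+v$, where $u$ is its restriction to the set $J$ of its $\lceil m^{3/4}\rceil$ coordinates of largest magnitude. There are $e^{o(m)}$ pairs $(J,u)$. Each has a set $\mathcal N$ of at most $e^{Cm}$ completions $v$, all with $\|v\|_\infty\le Rm^{-3/8}$. For a fixed pair and a large constant $\beta$, let
$$\Phi=-\frac1\beta\log\sum_{v\in\mathcal N}\exp\big(-\beta(u+v)'\hat G(u+v)\big).$$
This is within $Cm/\beta$ of the minimum over $\mathcal N$.

**Step 3: Concentration.** Let $\Phi_i$ be the same quantity with feature $i$ omitted, and let $\mathrm{Av}_i$ be the average over $\mathcal N$ under the corresponding exponential weights. With $r=\langle a_i,u+v\rangle$, Jensen's inequality gives
$$0\le\Phi-\Phi_i=-\frac1\beta\log\mathrm{Av}_i\,e^{-\beta\hat\lambda_ir^2}\le\hat\lambda_i\,\mathrm{Av}_i\,r^2.$$
Given the other features, the right-hand side is a positive quadratic form in $a_i$ with bounded trace. By (3), it is uniformly sub-exponential. So are the martingale differences obtained by revealing the features in turn.

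Bernstein's inequality for martingales gives $\mathbb P[|\Phi-\mathbb E\Phi|>\eta m]\le2e^{-cm}$. This permits a union bound over the pairs $(J,u)$.

**Step 4: Comparison of means.** Let $j\notin J$. The third derivative of $\Phi$ in $a_i[j]$ is bounded in magnitude by $Cm^{-9/8}$ times the average of $1+|r|^3$ under $\mathrm{Av}_i$ tilted by $e^{-\beta\hat\lambda_ir^2}$. The tilt decreases in $|r|$, so removing it can only increase this average.

The weights of $\mathrm{Av}_i$ are independent of $a_i$, and $r$ has bounded moments. By Taylor's formula, replacing $a_i[j]$ by a standard Gaussian thus changes $\mathbb E\Phi$ by $O(m^{-9/8})$. Replacing all $O(m^2)$ such entries costs $o(m)$.

After this replacement, the expectation of $\Phi$ given the entries in $J$ is a function $\Psi(h)$ of $h=(\langle a_i,u\rangle)_{i\le n}$. This function is invariant under orthogonal maps within each group of equal $\hat\lambda_i$. The Gaussian matrix has expected norm $O(\sqrt m)$, so
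$$|\Psi(h)-\Psi(\tilde h)|\le C\|h-\tilde h\|\,\big(\|h\|+\|\tilde h\|+\sqrt m\big).$$
For a group $g$ of size $n_g$, (2) gives $\mathbb E(\|h_g\|-\sqrt{n_g}\|u\|)^2\le C$. The number of groups is bounded, so
$$\mathbb E\Psi(h)=\Psi(\|u\|,\dots,\|u\|)+O(\sqrt m).$$

Thus, uniformly over $(J,u)$, the mean $\mathbb E\Phi$ is within $o(m)$ of a number that does not depend on the coordinate distributions. Minimize over the pairs, and choose first $\eta$ small and then $\beta$ large. ∎
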